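# Which Equation Broke? Minimax Attribution of Mean Shifts in High-Dimensional Gaussian VAR(1) Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change in one intercept of a vector autoregression (VAR) can move the means of all of its series. We ask whether an observed mean shift can be traced back to the equations that changed when the dimension $p$ exceeds the sample size $n$ and the dynamics are unknown and not sparse.

We consider Gaussian VAR(1) models with unknown innovation covariance, a well-conditioned stationary covariance, and lag-one canonical correlations bounded away from one. When $n$ and the signal-to-noise ratio grow as powers of $p$, we find the minimax sup-norm risk for the intercept jump, including its constant, away from a discrete family of transition exponents. The risk is inversely proportional to the value of a Chebyshev polynomial. For strong shifts its degree increases by one at each of $n=p^{1/2},p^{2/3},p^{3/4},\ldots$, and consistent attribution is possible exactly when $n\ge p^{1-o(1)}$. A linear-time estimator attains the risk without estimating the transition matrix.

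Suppose next that exactly one intercept changes, by at least one unit, that the innovation covariance is at least the identity, and that the stationary covariance is at most a large constant $\kappa$. Finding the broken equation then takes $p^{1-\Theta(1/(\sqrt\kappa\log\kappa))}$ observations. Even with known identity innovation covariance, an arbitrarily large shift cannot be attributed from $p^{1-3\kappa^{-1/4}}$ observations. These statements concern an abrupt change in the mean. The upper bounds, and the exact risk for weak shifts, also hold when the mean adjusts recursively.

## 1 Introduction

Many methods detect and date a change in the mean of a high-dimensional time series (see, e.g., Wang and Samworth, 2018; Wang et al., 2026). Some also report the coordinates whose means have moved (Jirak, 2015; Bastian et al., 2026). In an interacting system, however, a series can move although its own equation is unchanged. The distinction underlies the study of co-breaking in econometrics (Hendry and Massmann, 2007) and root cause discovery in structural equation models (Li et al., 2024).

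Sun, Karmakar and Michailidis (2026) study mean changes in a VAR with sparse dynamics common to all regimes. Their analysis involves two different jumps: the jump $\Delta_\eta$ in the stationary mean, which is visible in the data, and the jump $\Delta_\mu$ in the intercept, which is visible after filtering. Their application ranks macroeconomic series by the first jump, and they caution that the ranking has no structural meaning. It is the second jump that says which equations broke. This paper determines how well it can be recovered.

Let $e_t=Ae_{t-1}+\varepsilon_t$ be a centered stationary VAR(1) in $\mathbb R^p$. Following Sun et al. (2026), the *spliced model* is

$$
y_t=\eta+\Delta_\eta\mathbf 1\{t>\tau\}+e_t,\qquad t=1,\ldots,n,\qquad \Delta_\mu:=(\mathbf I_p-A)\Delta_\eta. \tag{1.1}
$$

We also treat the *recursive model*, which they propose for future work. There $\Delta_\mu$ is added to the intercept of the running recursion after time $\tau$, so that

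$$
y_t=\eta+(\mathbf I_p-A^{t-\tau})\Delta_\eta\mathbf 1\{t>\tau\}+e_t. \tag{1.2}
$$

We impose no sparsity on $A$. When $n=o(p)$, its rows therefore cannot be estimated consistently.

Our first contribution is the exact asymptotic minimax risk for $\Delta_\mu$. Suppose that the stationary covariance has eigenvalues in $[1,\kappa]$, the lag-one canonical correlations are at most $\rho<1$, and $\Delta_\eta$ has Mahalanobis length at most $D$. Let the innovations be Gaussian with unknown covariance, and let $n=p^{\alpha+o(1)}$ and $nD^2=p^{\beta+o(1)}$ with $0<\alpha<1$ and $\beta>0$. In the spliced model, the minimax sup-norm risk is

$$
\{1+o(1)\}\,\frac{\rho\sqrt\kappa\,D}{T_q\!\left(\frac{\kappa+1}{\kappa-1}\right)},\qquad q=\left\lfloor\frac{\min(\beta,1)}{1-\alpha}\right\rfloor, \tag{1.3}
$$

provided the ratio defining $q$ is not an integer. Here $T_q$ is the Chebyshev polynomial of degree $q$. Thus there are infinitely many phase transitions. Once $\beta\ge1$, a larger shift does not reduce the relative error.

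Our second contribution concerns a single broken equation. It can be identified from polynomially fewer than $p$ observations, and we determine the order of the saving in the exponent as $\kappa$ grows. We also show that the difficulty persists under the isotropic innovations assumed by Sun et al. (2026). In that setting it depends on the structure of $A$: for strong shifts, any $\alpha>0$ gives consistency if $A$ is symmetric, and $\alpha>1/2$ does if $A$ is normal, but no $\alpha<1$ does in general.

The closest earlier work is Kong and Valiant (2018). For independent regression data with a well-conditioned design, they estimate the noise variance to accuracy $\epsilon$ from about $p^{1-1/\log(1/\epsilon)}$ observations, and they give lower bounds of the same form. We take from them the idea of replacing an inverse covariance by a polynomial whose terms can be estimated without bias. This idea is related to higher-order influence functions (Robins et al., 2008). Other limits on inference in dense regression appear in Verzelen and Gassiat (2018) and Bradic et al. (2022). To our knowledge, no exact risk such as (1.3) has been obtained in that literature, whose lower bounds also rely on independent observations.

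The lower bounds need two new arguments. The first converts agreement of products of at most $q$ autocovariance matrices into a total variation bound with the sharp exponent. The Fourier viewpoint is reminiscent of Chételat and Wells (2019), who found infinitely many regimes for Wishart matrices. Our device is to let each matrix derivative act on a different independent Wishart summand. The second argument constructs VARs with *identity* innovation covariance in which a direct effect is absent from all such products, at all lags.

Section 2 develops the estimator and the minimax theory, Section 3 treats a single broken equation, and Section 4 concludes. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\mathbf e_j$ for the $j$th basis vector, and $\mathrm{TV}$ for total variation distance. The autocovariances are $\Gamma_h=\mathbb E e_{t+h}e_t^\top$, with $\Gamma=\Gamma_0$. Hence $\Gamma_h=A^h\Gamma$ and $\Gamma_{-h}=\Gamma_h^\top$ for $h\ge0$. Limits are taken as $p\to\infty$. Constants $C$ do not depend on $n$, $p$ or the size of the jump.

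## 2 Estimation of the intercept jump

We work under the following conditions.

**Assumption 2.1.** The innovations are i.i.d. $N(0,\Sigma)$. For fixed $\kappa>1$, $\rho\in(0,1)$ and $c^*\in(0,1/2)$,

$$
\mathbf I_p\preceq\Gamma\preceq\kappa\mathbf I_p,\qquad \|\Gamma^{-1/2}A\Gamma^{1/2}\|_2\le\rho,\qquad c^*n\le\tau\le(1-c^*)n.
$$

The constant $\kappa$ limits cross-sectional dependence, and $\rho$ bounds the canonical correlations between $e_t$ and $e_{t+1}$. Let $\mathcal P(D)$ contain all $(A,\Sigma,\eta,\Delta_\eta,\tau)$ that satisfy Assumption 2.1 and $\|\Gamma^{-1/2}\Delta_\eta\|_2\le D$. The minimax risk is

$$
\mathcal R(D):=\inf_{\widehat\Delta}\sup_{\mathcal P(D)}\mathbb E\|\widehat\Delta-\Delta_\mu\|_\infty.
$$

**Assumption 2.2.** For fixed $\alpha\in(0,1]$ and $\beta>0$, we have $n=p^{\alpha+o(1)}$ and $nD^2=p^{\beta+o(1)}$.

Set $\nu:=\min(\beta,1)/(1-\alpha)$, with $\nu=\infty$ if $\alpha=1$. The signal-to-noise condition of Sun et al. (2026) implies $\beta\ge1$. Finally, put

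$$
\chi_q:=T_q\!\left(\frac{\kappa+1}{\kappa-1}\right)=\frac{\vartheta^q+\vartheta^{-q}}2,\qquad \vartheta:=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$

### 2.1 A 3-step estimator

Fix an integer $q\ge0$. Let $g=\lceil\log^2p\rceil$ and $m=\min\{p,\lfloor c^*n/((2q+2)g)\rfloor\}$.

**Step 1: raw mean jump.** Compare thinned observations from the two ends of the sample:

$$
\widehat\Delta_\eta=\frac1m\sum_{i=1}^m\big(y_{n-(i-1)g}-y_{ig}\big).
$$

**Step 2: autocovariances from separate batches.** For $1\le k\le q$, $1\le i\le m$ and $0\le h\le3$, let $t_{ki}=\{(2k-1)m+i\}g$ and

$$
f_{kih}=\frac{y_{t_{ki}+h}-y_{t_{ki}+mg+h}}{\sqrt2},\qquad
\widehat\Gamma_h^{(k)}=\frac1m\sum_{i=1}^mf_{kih}f_{ki0}^\top,\qquad
\widehat\Gamma_{-h}^{(k)}=\big(\widehat\Gamma_h^{(k)}\big)^\top.
$$

For large $p$, all these observations precede the change. Lags 2 and 3 are needed only in Section 2.3.

**Step 3: Chebyshev correction.** Define $b_1,\ldots,b_q$ by

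$$
\pi_q(\lambda):=\chi_q^{-1}T_q\!\left(\frac{\kappa+1-2\lambda}{\kappa-1}\right)=1-\sum_{l=1}^qb_l\lambda^l,
$$

and set

$$
\widehat\Delta_\mu^{(q)}=\widehat\Delta_\eta-\sum_{l=1}^qb_l\,\widehat\Gamma_1^{(l)}\widehat\Gamma_0^{(l-1)}\cdots\widehat\Gamma_0^{(1)}\widehat\Delta_\eta. \tag{2.1}
$$

Given $q$, the estimator requires only $\kappa$ and $c^*$, and the change need not be dated. Applying the factors from right to left avoids forming any $p\times p$ matrix, so the cost is $O(np)$.

### 2.2 Theoretical guarantees

When $m\ll p$, each estimated factor in (2.1) is far from its target in operator norm. The coordinates of the product can nevertheless be accurate.

**Proposition 2.1.** *Fix $0\le l\le q$ and lags $|h_1|,\ldots,|h_l|\le3$. Suppose that $p$ is large and $m\ge\log p$. In either model, for every parameter in $\mathcal P(D)$, with probability at least $1-C/p$,*

$$
\begin{aligned}
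&\big\|\widehat\Gamma_{h_l}^{(l)}\cdots\widehat\Gamma_{h_1}^{(1)}\widehat\Delta_\eta-\Gamma_{h_l}\cdots\Gamma_{h_1}\Delta_\eta\big\|_\infty\\
&\qquad\le C\left\{\sqrt{\frac{\log p}m}+\rho^{c^*n/2}D+\left(\frac{p\log p}m\right)^{q/2}\left(\frac D{\sqrt p}+\frac1{\sqrt m}\right)\right\}.
\end{aligned} \tag{2.2}
$$

*Under Assumption 2.2, the right-hand side is $o(D)$ whenever $q<\nu$.*

The next theorem shows that no procedure improves asymptotically on these products.

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) In either model, for every integer $0\le q<\nu$ and every $\epsilon>0$,*

$$
\sup_{\mathcal P(D)}\mathbb P\left\{\|\widehat\Delta_\mu^{(q)}-\Delta_\mu\|_\infty>\Big(\frac{\rho\sqrt\kappa}{\chi_q}+\epsilon\Big)D\right\}\longrightarrow0.
$$

*(ii) Suppose $\alpha<1$ and $\nu$ is not an integer. In the spliced model,*

$$
\frac{\mathcal R(D)}D\longrightarrow\frac{\rho\sqrt\kappa}{\chi_{\lfloor\nu\rfloor}}.
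$$

*The same limit holds in the recursive model if $\beta<\alpha$. Both statements remain true if $\tau$ is known.*

*(iii) If $\alpha=1$, then $\mathcal R(D)/D\to0$ in either model.*

The upper bound combines Proposition 2.1 with the inequality $|\pi_q|\le1/\chi_q$ on $[1,\kappa]$; see Appendix A. For the lower bound, Lemma C.1 builds a small system in which the bias of (2.1) is attained and every product of at most $q$ autocovariances linking the shift to one equation vanishes. Lemma B.1 hides this system among $p$ coordinates and shows that the sign of the link cannot be tested.

**Remark 1 (The staircase).** The choice $q=0$ reports the raw mean jump, as a descriptive analysis would. The table gives the limiting minimax risk as a fraction of that estimator's worst-case risk, for $\kappa=4$ and $\beta\ge1$ in the spliced model.

| $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac34,\frac45)$ |
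|---|---|---|---|---|
| Optimal $q$ | 1 | 2 | 3 | 4 |
| $1/\chi_q$ | 0.600 | 0.220 | 0.074 | 0.025 |

**Remark 2 (Spliced and recursive changes).** The restriction $\beta<\alpha$ in part (ii) reflects a real difference between the models. In (1.2), $y_{\tau+1}-y_\tau=\Delta_\mu+e_{\tau+1}-e_\tau$. If $\tau$ is known, this single increment has sup-norm risk $O(\sqrt{\log p})$, which is $o(D)$ for $\beta>\alpha$. A large recursive change therefore reveals its source as it starts to spread, whereas a spliced change has no such phase.

### 2.3 Isotropic innovations

The least favorable models for Theorem 2.1 are essentially delayed regressions with unknown design covariance. They are excluded if $\Sigma=\mathbf I_p$, since then all dependence is generated by $A$ and the autocovariances satisfy additional identities. Let $\mathcal R_{\rm iso}(D)$ be the minimax risk over the part of $\mathcal P(D)$ with $\Sigma=\mathbf I_p$.

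**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold, and consider the spliced model.*

*(i) $\mathcal R_{\rm iso}(D)/D\to0$ if $\alpha=1$, whereas $\liminf\mathcal R_{\rm iso}(D)/D>0$ for every $\alpha<1$ and $\beta>0$.*

*(ii) If, in addition to $\Sigma=\mathbf I_p$, the matrix $A$ is restricted to be symmetric, the minimax risk is $o(D)$ whenever $\nu>1$. If $A$ is restricted to be normal, it is $o(D)$ whenever $\nu>2$.*

Part (ii) follows from exact polynomial formulas for $A$ in terms of the autocovariances. The formula for symmetric $A$ is known from network topology inference (Chen et al., 2022). Part (i) rests on Lemma C.3, which uses parallel feed-forward chains to rule out any formula of bounded degree for general $A$.

**Remark 3 (Role of sparsity).** Suppose the rows of $A$ can be estimated uniformly consistently in Euclidean norm, as under the sparsity conditions of Basu and Michailidis (2015). For $\beta>1$, the plug-in estimator of $\Delta_\mu$ then has error $o_{\mathbb P}(D)$. Conversely, our construction can be placed in $k\le p$ coordinates and padded with white noise. The lower bound in part (i) therefore holds with at most $k$ nonzero entries per row whenever $k\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$.

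## 3 Identification of a single broken equation

Suppose now that $\Delta_\mu=\delta\mathbf e_j$ for an unknown index $j$. This is a strong restriction, because it forces the observed jump to be proportional to a column of $(\mathbf I_p-A)^{-1}$.

Let $\mathcal S(\kappa)$ contain all such Gaussian models with $\Sigma\succeq\mathbf I_p$, $\Gamma\preceq\kappa\mathbf I_p$ and $c^*n\le\tau\le(1-c^*)n$. Since $\Gamma=A\Gamma A^\top+\Sigma$, these conditions imply

$$
\Gamma\succeq\mathbf I_p,\qquad \|\Gamma^{-1/2}A\Gamma^{1/2}\|_2^2\le1-1/\kappa, \tag{3.1}
$$

so Assumption 2.1 holds. We estimate $j$ by

$$
\widehat j\in\arg\max_i\big|\big(\widehat\Delta_\mu^{(q)}\big)_i\big|,\qquad q=\left\lceil\tfrac12\sqrt\kappa\log(16\kappa^{3/2})\right\rceil.
$$

**Theorem 3.1.** *There is an absolute constant $\kappa_0$ such that the following statements hold for every fixed $\kappa\ge\kappa_0$.*

*(i) If $n\ge p^{1-1/(\sqrt\kappa\log\kappa)}$, then $\mathbb P(\widehat j=j)\to1$ in either model, uniformly over the members of $\mathcal S(\kappa)$ with $|\delta|\ge1$.*

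*(ii) Suppose $n\le p^{1-9/(\sqrt\kappa\log\kappa)}$, and let $\delta=\delta_p\ne0$ be arbitrary. In the spliced model, every procedure errs with probability at least $1/2-o(1)$ on some member of $\mathcal S(\kappa)$ with this $\delta$. This remains true if the procedure is given $\tau$, $\eta$ and $\Delta_\eta$, and is told that $j\in\{1,2\}$.*

*(iii) If $n\le p^{1-3\kappa^{-1/4}}$, the conclusion of (ii) holds within the subclass $\Sigma=\mathbf I_p$.*

In parts (ii) and (iii), two series shift by the same amount and all others keep their means. One of the two has a broken equation and the other is responding to it. Lemma B.1 shows that the data do not reveal which is which; see Appendix C.3.

## 4 Conclusion

For well-conditioned Gaussian VAR(1) models with unknown innovation covariance, the number of autocovariance matrices that can be multiplied accurately determines how well a mean shift can be attributed. This gives an exact minimax risk and allows a single broken equation to be found with $n\ll p$ and no sparsity. It also shows that a spliced change can be dated and measured perfectly while its source remains unknown.

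We do not determine the risk at integer values of $\nu$, or its exact value when $\Sigma=\mathbf I_p$. For identity innovations, Theorem 3.1 leaves the saving in the exponent between $1/(\sqrt\kappa\log\kappa)$ and $3\kappa^{-1/4}$. The results are asymptotic, and the thinning and batching in Section 2.1 were chosen to simplify the proofs.

## References

Bastian, P., Tieplova, D., Dörnemann, N. and Kutta, T. (2026). Change point detection and localization in high-dimensional time series. arXiv:2608.14344.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics* 43.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Annals of Statistics* 50.

Chen, Y., Wang, Z. and Shen, X. (2022). An unbiased symmetric matrix estimator for topology inference under partial observability. *IEEE Signal Processing Letters* 29.

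Chételat, D. and Wells, M. T. (2019). The middle-scale asymptotics of Wishart matrices. *Annals of Statistics* 47.

Haff, L. R. (1979). An identity for the Wishart distribution with applications. *Journal of Multivariate Analysis* 9.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review* 53.

Hendry, D. F. and Massmann, M. (2007). Co-breaking: recent advances and a synopsis of the literature. *Journal of Business & Economic Statistics* 25.

Jirak, M. (2015). Uniform change point tests in high dimension. *Annals of Statistics* 43.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Li, J., Chu, B. B., Scheller, I. F., Gagneur, J. and Maathuis, M. H. (2024). Root cause discovery via permutations and Cholesky decomposition. arXiv preprint.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

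Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Sun, H., Karmakar, S. and Michailidis, G. (2026). Localizing mean shifts in high-dimensional vector autoregressive models. arXiv:2611.16556.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society B* 80.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

# Appendix

Appendix A proves all upper bounds. Appendix B establishes the total variation inequality. Appendix C constructs the least favorable systems and completes the lower bounds. The classical facts about Chebyshev polynomials that we use can be found in Rivlin (1990).

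## A Proofs of the upper bounds

### A.1 Products of estimated autocovariances

*Proof of Proposition 2.1.* The estimator uses $O(p)$ frames of at most four consecutive observations, and successive frames are at least $g-3$ time steps apart. By the Markov property, the Kullback–Leibler divergence of their joint law from the product of their marginal laws is the sum of the mutual informations of successive frames. The canonical correlations between $e_t$ and $e_{t+h}$ are at most $\rho^h$, so each summand is at most

$$
-\tfrac p2\log\big(1-\rho^{2(g-3)}\big).
$$

This is smaller than any power of $1/p$. By Pinsker's inequality, we may treat the frames as independent.

The batches and $\widehat\Delta_\eta$ are then independent, and $\mathbb E\widehat\Gamma_h^{(k)}=\Gamma_h$. Moreover, $\widehat\Delta_\eta\sim N(\Delta',2\Gamma/m)$, where $\Delta'=\Delta_\eta$ in the spliced model. In the recursive model, the late observations satisfy $t-\tau\ge c^*n/2$, and hence

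$$
\|\Delta'-\Delta_\eta\|_2\le\sqrt\kappa\,\rho^{c^*n/2}D.
$$

For fixed vectors $u,v$, the quantity $u^\top\widehat\Gamma_h^{(k)}v$ is an average of $m$ independent products of two Gaussian variables. Since $m\ge\log p$, Bernstein's inequality gives, with probability at least $1-p^{-2}$,

$$
|u^\top(\widehat\Gamma_h^{(k)}-\Gamma_h)v|\le C\|u\|_2\|v\|_2\sqrt{\log p/m}. \tag{A.1}
$$

Put $v_0=\widehat\Delta_\eta$ and $v_k=\widehat\Gamma_{h_k}^{(k)}v_{k-1}$. The vector $v_{k-1}$ is independent of batch $k$. We may thus apply (A.1) conditionally, with $v=v_{k-1}$ and $u=\mathbf e_1,\ldots,\mathbf e_p$. Using $\|\Gamma_h\|_2\le\kappa$, $m\le p$ and a chi-square bound for $v_0$, we obtain, with probability at least $1-C/p$,

$$
\|v_k\|_2\le C(p\log p/m)^{k/2}\big(D+\sqrt{p/m}\big),\qquad 0\le k\le l. \tag{A.2}
$$

Next, write

$$
v_l-\Gamma_{h_l}\cdots\Gamma_{h_1}\Delta_\eta
=\Gamma_{h_l}\cdots\Gamma_{h_1}(v_0-\Delta_\eta)
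+\sum_{k=1}^l\Gamma_{h_l}\cdots\Gamma_{h_{k+1}}\big(\widehat\Gamma_{h_k}^{(k)}-\Gamma_{h_k}\big)v_{k-1}.
$$

The first term is Gaussian. With probability at least $1-C/p$, its sup norm is bounded by the first two terms of (2.2). For the $k$th summand, apply (A.1) with $u$ ranging over the rows of the deterministic matrix $\Gamma_{h_l}\cdots\Gamma_{h_{k+1}}$, and then use (A.2). This gives the last term of (2.2).

Finally, $m=p^{\alpha+o(1)}$ under Assumption 2.2. The square of the bound (2.2), divided by $D^2$, is therefore at most

$$
p^{o(1)}\big\{p^{-\beta}+p^{q(1-\alpha)-1}+p^{q(1-\alpha)-\beta}\big\}+C\rho^{c^*n},
$$

which tends to zero if $q<\nu$. ∎

### A.2 Completing the upper bounds

*Theorem 2.1.* The population version of (2.1) is

$$
\Delta_\eta-\sum_{l=1}^qb_lA\Gamma^l\Delta_\eta=\Delta_\mu+A\pi_q(\Gamma)\Delta_\eta.
$$

Its bias satisfies

$$
\|A\pi_q(\Gamma)\Delta_\eta\|_2
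\le\|\Gamma^{1/2}\|_2\,\|\Gamma^{-1/2}A\Gamma^{1/2}\|_2\,\|\pi_q(\Gamma)\|_2\,\|\Gamma^{-1/2}\Delta_\eta\|_2
\le\frac{\rho\sqrt\kappa D}{\chi_q}. \tag{A.3}
$$

Together with Proposition 2.1, this proves (i).

On $\mathcal P(D)$ we have $\|\Delta_\mu\|_\infty\le2\sqrt\kappa D$. Truncating the coordinates of the estimator at this level cannot increase its error and bounds that error by $4\sqrt\kappa D$. Hence $\limsup\mathcal R(D)/D\le\rho\sqrt\kappa/\chi_q$ for each $q<\nu$. This is the upper bound in (ii), and letting $q\to\infty$ gives (iii).

*Theorem 2.2.* The assertion for $\alpha=1$ follows from Theorem 2.1(iii). If $A$ is normal and $\Sigma=\mathbf I_p$, then $\Gamma=(\mathbf I_p-AA^\top)^{-1}$ commutes with $A$ and $A^\top$. Consequently $\Gamma_{h+1}\Gamma_{-h}=A(AA^\top)^h\Gamma^2$, and

$$
A=\Gamma_1\Gamma_0-2\Gamma_2\Gamma_{-1}+\Gamma_3\Gamma_{-2}.
$$

For symmetric $A$ we also have $A=\Gamma_1-\Gamma_3$. Estimate $\Delta_\eta-A\Delta_\eta$ by applying Proposition 2.1 to each term, with $q=2$ and $q=1$ respectively, and truncate as above. This proves (ii).

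*Theorem 3.1(i).* By (3.1) we may take $\rho^2=1-1/\kappa$, so that $1-\rho\ge1/(2\kappa)$. Since

$$
\Gamma^{-1/2}\Delta_\eta=(\mathbf I_p-\Gamma^{-1/2}A\Gamma^{1/2})^{-1}\Gamma^{-1/2}\Delta_\mu,
$$

the parameter belongs to $\mathcal P(2\kappa|\delta|)$. The inequality $\log\vartheta\ge2/\sqrt\kappa$ gives $\chi_q\ge8\kappa^{3/2}$. The bias (A.3) is therefore at most $|\delta|/4$.

For large $\kappa$, we have $q+1<\sqrt\kappa\log\kappa$, so $(p/m)^q/m$ tends to zero at a polynomial rate. The bound (2.2) is then $o(|\delta|)$, uniformly over $|\delta|\ge1$. With probability tending to one, the sup-norm error is below $|\delta|/2$, which forces $\widehat j=j$. ∎

## B Hiding a direct effect among $p$ coordinates

### B.1 Blind systems and their embeddings

**Definition B.1.** Let $w_t$ be a stable, centered Gaussian VAR(1) of fixed dimension, with transition matrix $A_0$, nonsingular innovation covariance, and autocovariances $K_h$. Let $a$ be a unit vector with $A_0a=0$, and let $c$ be another vector. We call $(w,a,c)$ *$q$-blind* if

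$$
c^\top K_{h_1}\cdots K_{h_l}a=0\qquad\text{for all }1\le l\le q\text{ and }h_1,\ldots,h_l\in\mathbb Z. \tag{B.1}
$$

The definition allows $c^\top a\ne0$. Adjoin the response

$$
z_t=c^\top w_{t-1}+\sigma\zeta_t,
$$

where $\sigma>0$ and $\zeta_t$ is independent standard Gaussian white noise. We use two embeddings.

- In the *visible* embedding, $s_t=a^\top w_t$, and $x_t$ contains the coordinates of $w_t$ in an orthonormal basis of $a^\perp$.
- In the *hidden* embedding, $x_t=w_t$ and $s_t$ is omitted.

In both cases $x_t$ is a VAR(1) in its own right, because $A_0a=0$. Let $x'$ and $x''$ be independent copies of $x$, and let $\xi_t$ be independent standard Gaussian white noise of the dimension needed to reach $p$ coordinates. For an orthogonal matrix $O$, the process

$$
e_t=\big(\pm z_t,\ s_t,\ O(x_t,x'_t,x''_t,\xi_t)\big)\in\mathbb R^p
$$

is a VAR(1).

Set $\eta=0$ and $\tau=\lfloor n/2\rfloor$. Let $\Delta_\eta$ be the shift that adds $\theta a$ to $w_t$ and leaves $z_t$, $x'_t$, $x''_t$ and $\xi_t$ unchanged. Since $A_0a=0$,

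$$
A\Delta_\eta=\pm\theta(c^\top a)\mathbf e_1,\qquad \Delta_\mu=\Delta_\eta\mp\theta(c^\top a)\mathbf e_1. \tag{B.2}
$$

Let $P_\pm$ be the law of the spliced data, averaged over Haar-distributed $O$.

### B.2 The total variation bound

**Lemma B.1.** *Let $(w,a,c)$ be $q$-blind, with $q\ge1$ in the visible embedding. Suppose $n\le p^{1-\epsilon}$ for a fixed $\epsilon>0$. For large $p$,*

$$
\mathrm{TV}(P_+,P_-)\le
\begin{cases}
C\sqrt n\,(n/p)^{q/2}&\text{in the visible embedding},\\
C|\theta|\sqrt n\,(n/p)^{(q+1)/2}&\text{in the hidden embedding}.
\end{cases}
$$

*The constant depends only on the fixed system, $\sigma$, $q$ and $\epsilon$.*

*Proof.* We interpolate between the two signs, compute the derivative of the characteristic function, and represent that derivative by a random weight of small absolute mean.

**Reduction to a Gram matrix.** Let $H$ be the matrix whose $n$ rows are $(x_t,x'_t,x''_t,\xi_t)$ together with any mean shift in these coordinates. Given $H$, the law of $HO^\top$ depends only on $G=HH^\top$. It therefore suffices to compare the laws of $(z,s,G)$ and $(-z,s,G)$. In the visible embedding, we first subtract the known shift from $s$.

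Fix an integer $L\ge q+2+2/\epsilon$. Divide the coordinates of $\xi$ into $L$ groups of sizes $N_j\asymp p$. Their contribution to $G$ is $W_1+\cdots+W_L$, where the $W_j$ are independent $n\times n$ standard Wishart matrices with $N_j$ degrees of freedom.

Stack $x_1,\ldots,x_n$ into a vector $X$, and define $X''$ in the same way. Let $M$ be the stacked mean shift of $X$. Thus $M=0$ in the visible embedding and $M_t=\theta a\mathbf 1\{t>\tau\}$ in the hidden embedding. Write $\mathsf C=\operatorname{Cov}(X)$, and let $\mathsf C_{xs}$, $\mathsf C_{xz}$ and $\mathsf C_{sz}$ be the cross-covariances of the stacked vectors.

The spectral density of $(z,w)$ is bounded above and away from zero. Hence all these matrices have bounded operator norms. For the same reason, there is a fixed $\sigma_0>0$ such that $s$ and $z$ contain additive $N(0,\sigma_0^2\mathbf I_n)$ components that are independent of each other and of everything else.

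**Interpolation.** Extend $x'$ to an independent copy $(x',z')$ of $(x,z)$, and put

$$
z^\omega=\omega z+\sqrt{1-\omega^2}\,z',\qquad -1\le\omega\le1.
$$

Then $s$ and $z^\omega$ still contain such independent components. Denote them by $\sigma_0Z$ and $\sigma_0Z^\omega$.

For $u,v\in\mathbb R^n$ and a real symmetric $n\times n$ matrix $\Theta$, define

$$
\phi_\omega=\mathbb E\exp\big\{\mathrm iu^\top s+\mathrm iv^\top z^\omega+\tfrac{\mathrm i}2\operatorname{tr}(\Theta G)\big\},\qquad
B=\mathrm i\Theta\otimes\mathbf I,\qquad J=B(\mathbf I-\mathsf CB)^{-1}.
$$

If $U$ is a centered scalar, jointly Gaussian with $X$, and $k=\operatorname{Cov}(X,U)$, completing the square gives

$$
\mathbb E\,e^{\mathrm iU+(X+M)^\top B(X+M)/2}
=\det(\mathbf I-\mathsf CB)^{-1/2}\exp\big\{-\tfrac12\operatorname{Var}U+\tfrac12(M+\mathrm ik)^\top J(M+\mathrm ik)\big\}.
$$

Apply this identity to the first copy with $U=u^\top s+\omega v^\top z$. Apply it to the second copy with $U=\sqrt{1-\omega^2}\,v^\top z'$ and zero mean. The terms quadratic in $v$ carry the factors $\omega^2$ and $1-\omega^2$, so their sum does not depend on $\omega$. In the visible embedding, $\mathsf C_{sz}=0$ by (B.1). It follows that

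$$
\partial_\omega\phi_\omega=\psi^\top J\,\mathsf C_{xz}(\mathrm iv)\,\phi_\omega,\qquad
\psi=\begin{cases}\mathsf C_{xs}(\mathrm iu)&\text{(visible)},\\ M&\text{(hidden)}.\end{cases} \tag{B.3}
$$

**Cancellation of low-order terms.** With $R=(\mathbf I-\mathsf CB)^{-1}\mathsf C$, we have the exact expansion

$$
J=\sum_{l=1}^{L-1}B(\mathsf CB)^{l-1}+B(\mathsf CB)^{L-2}RB. \tag{B.4}
$$

The matrix $B$ acts only on the time index. In the hidden embedding, the contribution of the $l$th summand to (B.3) is thus a linear combination of products $c^\top K_{h_1}\cdots K_{h_l}a$. It vanishes for $l\le q$.

In the visible embedding, it is a linear combination of products

$$
c^\top K_{h_0}\Pi K_{h_1}\Pi\cdots\Pi K_{h_l}a,\qquad \Pi=\mathbf I-aa^\top.
$$

After expanding each $\Pi$, every term begins with a factor of the form (B.1) containing between $1$ and $l+1$ autocovariances. The contribution therefore vanishes for $l+1\le q$.

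We may accordingly start the sum in (B.4) at $l_0$, where $l_0=q$ in the visible embedding and $l_0=q+1$ in the hidden embedding.

**Representation by a random weight.** Put

$$
B_j=\{\mathbf I_n-(N_j-n-1)W_j^{-1}\}\otimes\mathbf I.
$$

The Wishart density is proportional to $(\det W)^{(N_j-n-1)/2}e^{-\operatorname{tr}W/2}$ and vanishes on the boundary of the positive definite cone. Integration by parts (Haff, 1979) gives

$$
\mathbb E\big[B_j\,e^{\mathrm i\operatorname{tr}(\Theta W_j)/2}\big]=B\,\mathbb E\,e^{\mathrm i\operatorname{tr}(\Theta W_j)/2}.
$$

The Gaussian counterparts are

$$
\mathbb E\big[X''X''^\top e^{X''^\top BX''/2}\big]=R\,\mathbb E\,e^{X''^\top BX''/2},\qquad
\mathbb E\big[\sigma_0^{-1}Z\,e^{\mathrm i\sigma_0u^\top Z}\big]=\mathrm iu\,\mathbb E\,e^{\mathrm i\sigma_0u^\top Z}.
$$

Let $Y=\sigma_0^{-1}\mathsf C_{xs}Z$ in the visible embedding and $Y=M$ in the hidden embedding. Define the real random variable

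$$
\Xi_\omega=\sigma_0^{-1}Y^\top\Big\{\sum_{l=l_0}^{L-1}B_1\mathsf CB_2\cdots\mathsf CB_l
+B_1\mathsf CB_2\cdots\mathsf CB_{L-1}X''X''^\top B_L\Big\}\mathsf C_{xz}Z^\omega.
$$

The objects $W_1,\ldots,W_L,X'',Z,Z^\omega$ are independent of one another and of the remaining randomness. They enter the exponent of $\phi_\omega$ additively. Each product in $\Xi_\omega$ is linear in each of the factors $B_j$, $X''X''^\top$, $Z$ and $Z^\omega$ that it contains. The three identities above, with (B.3) and (B.4), therefore give

$$
\partial_\omega\phi_\omega=\mathbb E\big[\Xi_\omega\exp\big\{\mathrm iu^\top s+\mathrm iv^\top z^\omega+\tfrac{\mathrm i}2\operatorname{tr}(\Theta G)\big\}\big].
$$

The weight $\Xi_\omega$ does not depend on $(u,v,\Theta)$. By uniqueness of Fourier transforms of finite signed measures, every measurable set $E$ satisfies

$$
\mathbb P\{(z,s,G)\in E\}-\mathbb P\{(-z,s,G)\in E\}
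=\int_{-1}^1\mathbb E\big[\Xi_\omega\mathbf 1\{(z^\omega,s,G)\in E\}\big]\,d\omega. \tag{B.5}
$$

**Size of the weight.** When $N_j/n$ is large, the standard bounds on extreme singular values of Gaussian matrices (see, e.g., Halko et al., 2011, Section 10) give

$$
\mathbb E\|W_j-N_j\mathbf I_n\|_2^2\le CnN_j,\qquad \mathbb E\|W_j^{-1}\|_2^2\le CN_j^{-2}.
$$

By Cauchy–Schwarz, $\mathbb E\|B_j\|_2\le C\sqrt{n/p}$. Integrate first over $Z^\omega$, using $\mathbb E|b^\top Z^\omega|\le\|b\|_2$ for fixed $b$. Independence and $\mathbb E\|X''\|_2^2\le Cn$ then yield

$$
\mathbb E|\Xi_\omega|\le C\,\mathbb E\|Y\|_2\big\{(n/p)^{l_0/2}+n(n/p)^{L/2}\big\}\le C\,\mathbb E\|Y\|_2\,(n/p)^{l_0/2},
$$

where the last step uses the choice of $L$. Finally, $\mathbb E\|Y\|_2\le C\sqrt n$ in the visible embedding, and $\|Y\|_2\le|\theta|\sqrt n$ in the hidden embedding. The lemma follows from (B.5). ∎

## C Least favorable systems

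### C.1 Unknown innovation covariance

**Lemma C.1.** *For every integer $q\ge0$ and every $b>0$, there is a $q$-blind system with $A_0=0$, $\mathbf I\preceq K_0\preceq\kappa\mathbf I$, and $a=\bar a/\|\bar a\|_2$, where*

$$
\bar a^\top K_0^{-1}\bar a=1,\qquad \|\bar a\|_2^2\le\sqrt\kappa,\qquad c^\top K_0c=b^2,\qquad c^\top\bar a=b/\chi_q.
$$

*Proof.* For $q=0$, take $K_0=\bar a=1$ and $c=b$. For $q\ge1$, let

$$
\lambda(\varphi)=\tfrac12\{\kappa+1-(\kappa-1)\cos\varphi\},\qquad \lambda_i=\lambda(i\pi/q),\quad 0\le i\le q.
$$

Let $\ell_i$ be the value at zero of the $i$th Lagrange polynomial for these nodes. Then

$$
\sum_i\ell_i\lambda_i^l=\mathbf 1\{l=0\},\qquad 0\le l\le q.
$$

The sign of $\ell_i$ is $(-1)^i$, and $\pi_q(\lambda_i)=(-1)^i/\chi_q$. Interpolating $\pi_q(0)=1$ shows that $\sum_i|\ell_i|=\chi_q$.

Take $w_t$ i.i.d. Gaussian with $K_0=\operatorname{diag}(\lambda_0,\ldots,\lambda_q)$, and set

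$$
\bar a_i=\sqrt{\lambda_i|\ell_i|/\chi_q},\qquad c_i=(-1)^ib\sqrt{|\ell_i|/(\lambda_i\chi_q)}.
$$

Then $c^\top K_0^l\bar a=(b/\chi_q)\mathbf 1\{l=0\}$ for $0\le l\le q$. Since $K_h=0$ for $h\ne0$, the system is $q$-blind. The two quadratic identities follow from $\sum_i|\ell_i|=\chi_q$.

It remains to bound $\|\bar a\|_2$. The barycentric formula for Chebyshev extrema gives $|\ell_i|\propto d_i/\lambda_i$, with $d_0=d_q=1/2$ and $d_i=1$ otherwise. Hence

$$
\|\bar a\|_2^{-2}=\frac1q\sum_{i=0}^q\frac{d_i}{\lambda_i}.
$$

This is the trapezoidal average of

$$
\frac1{\lambda(\varphi)}=\kappa^{-1/2}\Big(1+2\sum_{k\ge1}\vartheta^{-k}\cos k\varphi\Big).
$$

The trapezoidal average of each cosine is either zero or one, so $\|\bar a\|_2^{-2}\ge\kappa^{-1/2}$. ∎

### C.2 Identity innovation covariance

We first construct a signed measure that annihilates the powers of a variance $v$ and of the associated squared correlation $1-1/v$.

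**Lemma C.2.** *For every integer $q\ge1$ and every $V>1$, there is a finitely supported signed measure $\varpi$ on $[1,V]$ such that*

$$
\int d\varpi=1,\qquad \int v^k\,d\varpi=\int(1-1/v)^k\,d\varpi=0,\quad 1\le k\le q.
$$

*If $V=64q^4$, its total variation can be taken to be at most $1+1/(9q^2)$.*

*Proof.* Every function in the span of $v^{-q},\ldots,v^q$ can be written uniquely as

$$
F(v)=b+P(v)+Q(1-1/v),
$$

where $P$ and $Q$ have degree at most $q$ and $P(0)=Q(0)=0$. By the Hahn–Banach and Carathéodory theorems, the functional $F\mapsto b$ is represented by a finitely supported measure on $[1,V]$ whose total variation equals the norm of the functional. This proves existence.

To bound the norm, let $V=64q^4$ and suppose $|F|\le1$ on $[1,V]$. Put $U(u)=b+Q(1-u)$, so that $F(v)=P(v)+U(1/v)$. Let $M_P=\max_{[0,V]}|P|$ and $M_U=\max_{[0,1]}|U|$. Markov's inequality for polynomials gives

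$$
|P(v)|\le2q^2vM_P/V\ \text{ on }[0,V],\qquad |U'|\le2q^2M_U\ \text{ on }[0,1].
$$

In particular, $|P|\le M_P/4$ on $[0,8q^2]$, so $|U|\le1+M_P/4$ on $[1/(8q^2),1]$. On the rest of $[0,1]$, the function $U$ varies by at most $M_U/4$. We also have $|P|\le1+M_U$ on $[1,V]$. Consequently,

$$
M_U\le1+M_P/4+M_U/4,\qquad M_P\le1+M_U.
$$

These inequalities give $M_P\le7/2$. Therefore $|b|=|F(1)-P(1)|\le1+7/(64q^2)\le1+1/(9q^2)$. ∎

**Lemma C.3.** *For every integer $q\ge1$ and every $V>1$, there is a $q$-blind system with identity innovation covariance such that $K_0\preceq V\mathbf I$, $c^\top a=1$, and $c^\top w_{t-1}$ is independent of $w_t$. If $V=64q^4$, it can be chosen with $\|c\|_2^2\le5/4$.*

*Proof.* For $\mathbf v=(v_1,\ldots,v_q)\in[1,V]^q$, put $v_{q+1}=1$ and consider the chain

$$
w_{q+1,t}=\varepsilon_{q+1,t},\qquad
w_{j,t}=\sqrt{\frac{v_j-1}{v_{j+1}}}\,w_{j+1,t-1}+\varepsilon_{j,t},\quad 1\le j\le q,
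$$

with independent standard Gaussian innovations. We refer to $j$ as the level. Then $\operatorname{Var}(w_{j,t})=v_j$, and $w_{i,t}$ is independent of $w_{j,t'}$ unless $i+t=j+t'$. When this equality holds and $i\le j$,

$$
\operatorname{Cov}(w_{i,t},w_{j,t'})=\Big\{v_iv_j\prod_{i\le k<j}(1-1/v_k)\Big\}^{1/2}.
$$

Each autocovariance matrix of the chain is thus supported on a single diagonal, determined by the lag.

Fix lags $h_1,\ldots,h_l$ with $1\le l\le q$. The $(1,1)$ entry of the corresponding product either vanishes for all $\mathbf v$ or is the product of covariances along one closed walk $1=j_0,j_1,\ldots,j_l=1$. The walk does not depend on $\mathbf v$, and the entry equals

$$
\prod_{k=1}^qv_k^{m_k}(1-1/v_k)^{n_k}. \tag{C.1}
$$

Here $m_k$ counts the occurrences of $k$ among $j_1,\ldots,j_l$, and $2n_k$ counts the steps that cross between levels $k$ and $k+1$. Both $m_k$ and $n_k$ are at most $q$.

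We claim that (C.1) integrates to zero against $\Lambda=\varpi^{\otimes q}$, with $\varpi$ from Lemma C.2. There are two cases.

- If the largest level visited is some $k\le q$, then $m_k\ge1$ and $n_k=0$. The integral over $v_k$ vanishes.
- If the walk visits level $q+1$, it skips some level $k\le q$, because it visits at most $q$ levels. Then $m_k=0$ and $n_k\ge1$, and again the integral over $v_k$ vanishes.

Now let $w$ consist of independent chains, one for each atom $\mathbf v$ of $\Lambda$. Write $\Lambda_{\mathbf v}\ne0$ for the weight of the atom and $\|\Lambda\|=\sum_{\mathbf v}|\Lambda_{\mathbf v}|$. Let $a$ and $c$ be supported on the level-one coordinates, with

$$
a_{\mathbf v}=\sqrt{|\Lambda_{\mathbf v}|/\|\Lambda\|},\qquad c_{\mathbf v}=\Lambda_{\mathbf v}/a_{\mathbf v}.
$$

Level-one coordinates drive no others, so $A_0a=0$. The claim gives (B.1), and $c^\top a=\sum_{\mathbf v}\Lambda_{\mathbf v}=1$. The independence rule above shows that $K_0$ is diagonal and that $c^\top w_{t-1}$ is independent of $w_t$. Finally, for $V=64q^4$,

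$$
\|c\|_2^2=\|\Lambda\|^2\le\{1+1/(9q^2)\}^{2q}\le e^{2/9}<5/4.\qquad∎
$$

When this system is embedded with $\sigma=1$, possibly after rescaling $c$, the resulting $p$-dimensional VAR satisfies

$$
\Sigma=\mathbf I_p,\qquad \Gamma\preceq\max\{V,\,1+V\|c\|_2^2\}\,\mathbf I_p. \tag{C.2}
$$

### C.3 Completing the lower bounds

*Theorem 2.1(ii).* Let $q=\lfloor\nu\rfloor$. Embed the system of Lemma C.1 with

$$
b=\rho\sqrt\kappa,\qquad \sigma^2=(1-\rho^2)\kappa,\qquad \theta=D\|\bar a\|_2.
$$

The coordinate $z_t$ has variance $\kappa$ and is independent of the other coordinates at time $t$. It is the only predictable coordinate, and its predictable variance is $\rho^2\kappa$. The other covariance blocks have eigenvalues in $[1,\kappa]$, and the mean jump has Mahalanobis length $D$. Every rotation of either model therefore belongs to $\mathcal P(D)$. By (B.2), the first coordinate of $\Delta_\mu$ equals $\mp\rho\sqrt\kappa D/\chi_q$.

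If $\beta\ge1$, then $q\ge1$ and we use the visible embedding. If $\beta<1$, we use the hidden embedding. In both cases, Lemma B.1 and $\nu<q+1$ give

$$
\mathrm{TV}(P_+,P_-)^2\le p^{\min(\beta,1)-(q+1)(1-\alpha)+o(1)}\longrightarrow0.
$$

Since $|x-r|+|x+r|\ge2|r|$ for all real $x$ and $r$, averaging the risk over the two mixtures yields

$$
\mathcal R(D)\ge\frac{\rho\sqrt\kappa D}{\chi_q}\{1-\mathrm{TV}(P_+,P_-)\}.
$$

This matches the upper bound. The date $\tau$ is the same throughout, so knowing it does not help.

For these parameters, $A^2\Delta_\eta=0$. The recursive and spliced means thus differ only at time $\tau+1$, by a vector of norm at most $CD$. The covariance of the stacked observations is bounded below, so the two laws are within $CD$ in total variation, for every rotation. If $\beta<\alpha$, then $D\to0$, and the same lower bound follows in the recursive model.

*Theorem 2.2(i).* Given $\alpha<1$, choose $q\ge1$ with $\alpha<q/(q+1)$. Apply Lemma C.3 with $V=\min\{\kappa,1/(1-\rho^2)\}$. Multiply $c$ by a fixed $c_0>0$ small enough that $1+V\|c\|_2^2\le V$. By (C.2), and by (3.1) with $V$ in place of $\kappa$, the visible embedding satisfies Assumption 2.1 with $\Sigma=\mathbf I_p$.

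Take $\theta=D$. The jump has Mahalanobis length at most $D$, and the first intercept jumps by $\mp c_0D$. Lemma B.1 gives $\mathrm{TV}(P_+,P_-)\to0$. Hence $\liminf\mathcal R_{\rm iso}(D)/D\ge c_0$.

*Theorem 3.1(ii) and (iii).* Consider the visible embedding of a $q$-blind system with $c^\top a=1$, $\sigma=1$ and $\theta=\delta/\sqrt2$. For either sign, $\Delta_\eta=\theta\mathbf e_2$, whereas $\Delta_\mu=\theta(\mathbf e_2\mp\mathbf e_1)$ by (B.2).

Apply the fixed orthogonal map

$$
(y^{(1)},y^{(2)})\longmapsto\tfrac1{\sqrt2}\big(y^{(2)}-y^{(1)},\ y^{(2)}+y^{(1)}\big)
$$

to the first two coordinates of the data. The mean jump becomes $\delta(\mathbf e_1+\mathbf e_2)/2$ under both signs. The intercept jump becomes $\delta\mathbf e_1$ under the plus sign and $\delta\mathbf e_2$ under the minus sign. If $n^{q+1}/p^q\to0$, Lemma B.1 shows that every procedure has average error probability at least $1/2-o(1)$. It remains to choose systems whose embeddings lie in $\mathcal S(\kappa)$.

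For (ii), use Lemma C.1 with $q=\lfloor\sqrt\kappa\log\kappa/9\rfloor$ and $b=\chi_q\|\bar a\|_2$. Then $c^\top a=1$ and $\Sigma\succeq\mathbf I_p$. Since $\log\vartheta\le2/(\sqrt\kappa-1)$,

$$
\operatorname{Var}(z_t)=1+b^2\le1+\kappa^{\frac12+\frac49\frac{\sqrt\kappa}{\sqrt\kappa-1}}\le\kappa
$$

for all large $\kappa$. Thus $\Gamma\preceq\kappa\mathbf I_p$. The inequality $q+1>\sqrt\kappa\log\kappa/9$ and the assumed bound on $n$ give $n^{q+1}/p^q\to0$.

For (iii), use Lemma C.3 with $q=\lfloor\kappa^{1/4}/3\rfloor$ and $V=64q^4$. By (C.2), $\Sigma=\mathbf I_p$ and

$$
\Gamma\preceq(1+80q^4)\mathbf I_p\preceq\kappa\mathbf I_p.
$$

Since $q+1>\kappa^{1/4}/3$, the assumed bound on $n$ again gives $n^{q+1}/p^q\to0$. ∎
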